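# Breaking Symmetry Can Make Backtrack-Free Problems Hard to Enumerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a class of constraint problems in which we can decide in polynomial time whether a partial assignment extends to a solution. The symmetries just permute variables and values, and lex-leaders take polynomial time to compute. Nevertheless, it is NP-complete to decide whether there are two solutions that are not symmetric. Hence, unless P = NP, no sound method that leaves polynomially many solutions in each symmetry class runs in time polynomial in its input and output. This holds for every ordering, and for both static and dynamic methods. For row and column symmetry, and for graph isomorphism, we prove hardness under quasi-polynomial reductions, on problems where any set of ones or edges can be tested for extension in polynomial time. If such tests are the only access to the problem, we obtain unconditional exponential lower bounds. Tractability here refers to assigning values, not to arbitrary domain reductions.

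## 1 Introduction

Many search problems have symmetric solutions (e.g. relabelling a graph does not change its structure). A model may add further symmetry (e.g. a set can be listed in any order). We usually want to see just one solution from each symmetry class. The lex-leader method of Crawford *et al.* keeps the lexicographically least one, but recognizing this solution is intractable for row and column symmetry [1].

Walsh asked whether another ordering could help [2]. He constructed particular orderings under which symmetry breaking makes an easy problem hard. He also showed that every ordering with polynomial time ranking and unranking has a group for which recognizing leaders is hard. This group depends on the ordering. As Narodytska and Walsh note, it acts on complete assignments and need not act on variable-value pairs [3]. They prove hardness for row and column symmetry under the Gray code and Snake-Lex orderings, and expect other orderings to need separate proofs.

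Other hardness results concern particular propagators [4,5] or dominance detection [6]. Anders, Brenner and Rattan allow any choice of representatives. They show that efficiently generating complete predicates for row and column symmetry would put graph isomorphism in coNP [7]. This is a barrier, but not an implausible consequence. Indeed, canonical forms can be computed in quasi-polynomial time [8].

These results leave a basic question open. Suppose we can search a problem without backtracking, and can also compute canonical forms. Can we then list its solutions up to symmetry efficiently, by *some* method? There are reasons to hope so. Januschowski, Smith and van Dongen show that certain lex-leader constraints preserve polynomial delay on tractable classes closed under domain reductions [9]. For value symmetry alone, we can combine the search trees of Roney-Dougal *et al.* [10] with a test for extendability. Graph generators also rely on the combination of pruning and canonical forms [11].

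We show that the answer is no, in three ways.

1. For a group of variable and value symmetries with polynomial time lex-leaders, deciding whether a backtrack-free problem has a second symmetry class is NP-complete (Proposition 6).
2. For row and column symmetry, and for graphs, deciding whether a list of classes is complete is hard under quasi-polynomial reductions. This holds even if any set of ones or edges can be tested for extension in polynomial time (Proposition 7).
3. For all three groups, an algorithm that accesses the problem only through a perfect extension test needs exponentially many tests, even if there are only polynomially many classes (Proposition 8).

None of these statements depends on an ordering. The groups act on variable-value pairs, and the reductions are uniform and deterministic. We do not settle the conjecture of [3] that recognizing a single leader is hard for other orderings. Our obstacle remains even when recognizing leaders is easy.

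Our argument has three parts. First, we show that hardness follows if a few *decoy* solutions extend every partial assignment that says little about the other solutions. Second, we construct such a decoy using subspaces and list decoding. Third, we transfer the construction to matrices and graphs. Encoding a witness so that a fragment nearly determines it is an idea from [12,13]. The new ingredient is the decoy, which uses symmetry to absorb all the less informative fragments.

## 2 Background

Let $U$ be a set of $N$ values and $K$ a group of permutations of $U$. Two subsets of $U$ are *symmetric* iff an element of $K$ maps one onto the other. A set $P$ *fits* a set $A$ iff $\sigma(P)\subseteq A$ for some $\sigma\in K$. Sets of equal size fit each other iff they are symmetric.

Let $\mathcal F$ be a family of $m$-element subsets of $U$ that is closed under $K$. Its *list model* has variables $X_1,\ldots,X_m$ with domain $U$, and the global constraint
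$$\{X_1,\ldots,X_m\}\in\mathcal F .$$
The group $\Sigma=S_m\times K$ permutes the variables and the values. Its symmetry classes of solutions correspond to the classes of $\mathcal F$ under $K$. Domains are written out explicitly, so a problem has size at least $N$.

The *extension test* takes $P\subseteq U$ and decides whether some member of $\mathcal F$ contains $P$. A partial assignment extends to a solution iff its values are distinct and pass this test. Suppose the test takes polynomial time. Then, whichever variable we branch on, we can identify exactly the values that lead to a solution. Search is therefore *backtrack-free*.

We will also let $U$ be the cells of a matrix, with $K$ permuting the rows and the columns. Then $\mathcal F$ is a set of 0/1 matrices with $m$ ones, and $K$ is the usual variable symmetry of a matrix model. The extension test decides whether there is a solution with ones in some given cells. Similarly, $U$ may be the pairs of vertices of a graph, with $K$ permuting the vertices.

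A *method* is any algorithm that prints only solutions, and prints at least one from each symmetry class. It has *redundancy* $r$ iff it prints at most $r$ from each class. This covers posting sound symmetry breaking constraints and then searching, as well as dynamic methods. A function is *quasi-polynomial* iff it is at most $2^{(\log N)^{O(1)}}$.

## 3 Using decoys

Fix $U$, $K$ and $m$. A *trap* of length $\ell\le N$ consists of a non-empty list of $m$-element sets called *decoys*, and an $m$-element *hidden set* $H_w$ for each $w\in\{0,1\}^\ell$. No hidden set may be symmetric to a decoy.

A set $P$ is *masked* iff it fits a decoy. We write
$$W(P)=\{w \mid P \text{ fits } H_w\}.$$
The *width* of the trap is the largest size of $W(P)$ for an unmasked $P$. A family of traps, one for each $\ell\ge2$, is *efficient* iff, in time polynomial in $N$, we can:

- write down the decoys;
- decide whether a given $P$ is masked;
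- compute $W(P)$ when $P$ is not masked.

For $Z\subseteq\{0,1\}^\ell$, let $\mathcal F_Z$ contain the sets that are symmetric to a decoy or to some $H_w$ with $w\in Z$. We treat a propositional formula $\varphi$ of size at most $\ell$ as having $\ell$ variables. We write $\mathcal F_\varphi$ for $\mathcal F_Z$ when $Z$ is its set of models.

**Proposition 1.** *For an efficient family of traps, the extension test for $\mathcal F_\varphi$ takes time polynomial in $N$. Moreover, $\mathcal F_\varphi$ has a member that is not symmetric to a decoy iff $\varphi$ is satisfiable.*

**Proof:** If $P$ is masked, it extends. Otherwise we compute $W(P)$, and $P$ extends iff some member of $W(P)$ satisfies $\varphi$. The second claim holds because no hidden set is symmetric to a decoy. □

A trap of small width also gives a lower bound with no complexity assumption.

**Proposition 2.** *Consider a trap of width at most $\Lambda$. Suppose a randomized algorithm uses at most $Q$ extension tests, and distinguishes $\mathcal F_\emptyset$ from every $\mathcal F_{\{w\}}$ with error probability at most $1/3$. Then $Q\ge 2^\ell/(3\Lambda)$.*

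**Proof:** Fix the random choices and run the algorithm on $\mathcal F_\emptyset$. A test of $P$ has a different answer on $\mathcal F_{\{w\}}$ only if $P$ is unmasked and $w\in W(P)$. Hence the run is identical for all but $Q\Lambda$ choices of $w$. Averaging over the random choices and over $w$ gives $Q\Lambda/2^\ell\ge1/3$. □

If decoys could be larger than hidden sets, $U$ itself would mask everything. The difficulty is that every solution has the same size. A decoy that has extra values in one place must lack values elsewhere, and this lack must be hard to expose.

## 4 A trap for translation symmetry

Given $\ell\ge 2$, let $b$ be the least positive integer such that the parameters
$$c=8(b+4),\qquad \lambda=4c+1,\qquad t=2^{b-1},\qquad q=4^b$$
satisfy $t\ge4\lambda\ell$. Then $2^b=O(\ell\log\ell)$. We set
$$V=\mathbb F_2^c,\qquad U=\mathbb F_q\times V,\qquad m=|U|/2^b=2^b|V|.$$
Thus $|U|=2^{10b+32}$ is polynomial in $\ell$.

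We call $\{i\}\times V$ the $i$th *block*, and write $P_i=\{x\mid (i,x)\in P\}$. The group $K$ permutes the blocks and translates each one independently. That is, it consists of the maps
$$(i,x)\mapsto(\pi(i),\,x+v_i),$$
where $\pi$ is a permutation of $\mathbb F_q$ and each $v_i\in V$. We call this *translation symmetry*. It arises, for example, when searching for the base blocks of a difference family.

We need subspaces $B_{i,z}\subseteq V$ of codimension $b$, indexed by $(i,z)\in\mathbb F_q^2$, with the following property:

> (∗) Each 4-dimensional subspace of $V$ is contained in $B_{i,z}$ for at most $\lambda$ pairs $(i,z)$.

The Appendix constructs them in polynomial time.

**Proposition 3.** *Translation symmetry has an efficient family of traps with one decoy, width at most $2\lambda$, and $\ell^{O(1)}$ values.*

**Proof:** (Hidden sets) For $w\in\{0,1\}^\ell$, let $f_w(x)=\sum_{j=1}^{\ell}w_jx^{j-1}\in\mathbb F_q[x]$, and let
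$$H_w=\bigcup_{i\in\mathbb F_q}\{i\}\times B_{i,f_w(i)}.$$
This set has $m$ elements and contains no complete block.

(Decoy) Split each vector of $V$ into eight parts of $b+4$ bits. Let $E$ contain the vectors in which at least one part is zero. Then
$$|E|\le 8\cdot2^{-(b+4)}|V|=|V|/2^{b+1}.$$
Any eight vectors $x_1,\ldots,x_8$ can be translated into $E$ together: we add the vector whose $j$th part is the $j$th part of $x_j$.

The decoy $D$ contains $t$ complete blocks, and a copy of $E$ in every other block. This uses at most
$$t|V|+q|V|/2^{b+1}=m$$
values. We add the first unused values until $|D|=m$. As $D$ contains a complete block, it is not symmetric to any hidden set.

(Fitting) Given $P$ and $A$, join $i$ to $i'$ whenever some translate of $P_i$ lies in $A_{i'}$. Then $P$ fits $A$ iff this bipartite graph has a perfect matching. We can therefore test in polynomial time whether $P$ is masked, and whether it fits a given $H_w$.

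(Decoding) Call a block $i$ *heavy* iff $|P_i|\ge9$. If $P$ has at most $t$ heavy blocks, it is masked. We send the heavy blocks to complete blocks of $D$, and translate every other $P_i$ into $E$.

So suppose $P$ is unmasked, and select $t$ heavy blocks. Nine points do not lie in an affine space of dimension three. In each selected block, the differences of the points of $P$ therefore span a space of dimension at least four. Choose a 4-dimensional subspace of each span. Let $R$ contain the pairs $(i,z)$ for which $B_{i,z}$ contains at least one of the $t$ chosen subspaces. By (∗), $|R|\le\lambda t$.

Suppose $P$ fits $H_w$. The selected blocks go to $t$ distinct blocks, and translation preserves differences. Hence $(i,f_w(i))\in R$ for at least $t$ distinct $i$.

We now use Sudan's interpolation argument [14]. There are $(t/2)(2\lambda+1)>|R|$ monomials with degree less than $t/2$ in $x$ and at most $2\lambda$ in $y$. By linear algebra, we find a non-zero combination $G(x,y)$ of them that vanishes on $R$. The polynomial $G(x,f_w(x))$ has at least $t$ roots, and its degree is less than $t/2+2\lambda\ell\le t$. It is therefore zero, and $y-f_w(x)$ divides $G$.

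At most $2\lambda$ polynomials $f$ have $y-f(x)$ dividing $G$, which bounds the width. Those of degree less than $\ell$ can be found deterministically in time polynomial in $q$, $\ell$ and the degree of $G$ [15]. We keep those of the form $f_w$, and test each for fitting. This gives $W(P)$. □

## 5 Traps under reformulation

We next move this trap to matrices. We first use *coloured* matrices. Their columns have colours, and a symmetry may permute the rows arbitrarily but must preserve the colour of each column. We identify a matrix with its set of ones.

The idea is to add a frame that reduces the row symmetry to translation symmetry. A partial solution might omit part of the frame. We make the frame so heavy that any break in it saves enough ones to pay for a new decoy.

**Proposition 4.** *Coloured matrices have an efficient family of traps with $2^{O(\log^2\ell)}$ cells. They also have a family, not necessarily efficient, with $\ell^{O(1)}$ cells. Both have $c+1$ colours, width at most $2\lambda$, and a number of decoys polynomial in the number of cells.*

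**Proof:** (Construction) Keep $U$, $K$, $m$, $D$ and $H_w$ from Section 4, and let $n=|U|$. The rows are the elements of $U$. Let $e_1,\ldots,e_c$ be the standard basis of $V$. For $u=(i,x)$, write $u+e_j=(i,x+e_j)$, and call $\{u,u+e_j\}$ a *$j$-edge*.

For each $j\le c$ and each $j$-edge, the *frame* $F$ has $L_j$ columns of colour $j$ with ones in exactly the two rows of that edge. There is also a last column, of colour $c+1$, which is zero in $F$. For $A\subseteq U$, let $F(A)$ be the frame with the characteristic vector of $A$ in its last column. Every element of $K$ maps $j$-edges to $j$-edges, and so extends to a symmetry that fixes $F$.

Working downwards from $j=c$, we set
$$L_j=(n-m)+\frac{n(n-2)}2\sum_{h=j+1}^{c}L_h .$$
When $|A|=m$, this is the number of zeros of $F(A)$ in colours greater than $j$. We have $L_j\le n^{2c}$, so there are $2^{O(\log^2\ell)}$ cells.

Fix a row $u_0$. For $1\le j\le c$ and $0\le a\le L_j$, we obtain $F_{j,a}$ from $F$ in two steps.

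1. Take the $L_j$ columns of the $j$-edge at $u_0$. In $a$ of them, keep only the one in row $u_0$. In the others, keep only the one in row $u_0+e_j$.
2. Set every entry of colour greater than $j$ to one.

The decoys are $F(D)$ and all the $F_{j,a}$. The hidden sets are the $F(H_w)$. By the choice of $L_j$, all these matrices have the same number of ones.

Let $P$ be any matrix of this shape. A row is *$j$-linked* iff some column of colour $j$ has ones in this row and in another row. The *depth* of $P$ is the least $j\le c$ for which some row is not $j$-linked, or $c+1$ if there is no such $j$. Since $u_0$ is not $j$-linked in $F_{j,a}$, anything that fits $F_{j,a}$ has depth at most $j$. We write $P_{\le j}$ for the columns of colours $1$ to $j$.

(Fitting the frame) Let $j\le c$ be at most the depth of $P$. We show how to decide in polynomial time whether $P_{\le j}$ fits $F_{\le j}$, and how to find a fitting if it does.

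Call two distinct rows *$h$-admissible* iff at most $L_h$ columns of colour $h$ have a one in either row, and these columns have no ones in any other row. A bijection on rows extends to a fitting iff the preimage of every $h$-edge, for $h\le j$, is $h$-admissible. Indeed, the columns meeting such a pair must go to the $L_h$ columns of its edge, and the zero columns can fill the remaining places.

Such a bijection exists iff there are commuting involutions $\tau_1,\ldots,\tau_j$ of the rows, defining a free action of $\mathbb F_2^j$, with every pair $\{u,\tau_h(u)\}$ being $h$-admissible. For $h<j$, every row is $h$-linked, so $\tau_h$ is forced. We check that these forced maps have the required properties.

It remains to find $\tau_j$. It must pair up the orbits of $\langle\tau_1,\ldots,\tau_{j-1}\rangle$. It must also map each orbit to its partner by a bijection commuting with $\tau_1,\ldots,\tau_{j-1}$. There are just $2^{j-1}\le n$ such bijections between two orbits. Join two distinct orbits iff one of these bijections gives only $j$-admissible pairs. Then $\tau_j$ exists iff this graph has a perfect matching, which we can find in polynomial time [16].

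(Depth $j\le c$) Suppose $P$ fits a decoy or hidden set $Y$. If $Y=F_{j',a}$ then $j'\ge j$. Thus in every case $Y_{\le j}\subseteq F_{\le j}$, and so $P_{\le j}$ fits $F_{\le j}$.

Conversely, suppose $P_{\le j}$ fits $F_{\le j}$. After applying a symmetry, $P_{\le j}\subseteq F_{\le j}$. Some row is not $j$-linked. As $K$ is transitive, we may suppose this row is $u_0$. Each column of the $j$-edge at $u_0$ then has at most a single one in $P$. Permuting these columns puts $P$ inside some $F_{j,a}$.

Hence $P$ is masked if $P_{\le j}$ fits $F_{\le j}$. Otherwise it is unmasked and $W(P)$ is empty.

(Depth $c+1$) Now $P$ fits no $F_{j,a}$. If $P_{\le c}$ does not fit $F_{\le c}$, then $P$ fits no decoy or hidden set. Otherwise, we apply a symmetry so that $P_{\le c}\subseteq F_{\le c}$. Every $j$-edge is now the support of a column of $P$ of colour $j$.

A row permutation that carries $P_{\le c}$ into $F_{\le c}$ must therefore commute with each map $u\mapsto u+e_j$. The permutations that do so are exactly the elements of $K$. Hence $P$ fits $F(A)$ iff its last column fits $A$ under $K$, and Proposition 3 applies. In particular, $F(H_w)$ is unmasked, and the width is at most $2\lambda$.

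(The smaller family) Set $L_j=n-m$ for every $j$, and in step 2 fill only the last column. All decoys and hidden sets again have equally many ones, and there are $\ell^{O(1)}$ cells.

Suppose $P$ has depth $j\le c$ and fits some $F(H_w)$. We can place $P$ inside $F(U)$ with $u_0$ not $j$-linked. As before, $P$ then fits some $F_{j,a}$, and is masked. The argument for depth $c+1$ is unchanged. The width is thus again at most $2\lambda$. □

We now remove the colours. It is standard to encode a colour by a number of pendant vertices. However, a partial solution may omit some of these, so we again need new decoys.

**Proposition 5.** *A trap for coloured matrices can be turned into a trap for row and column symmetry, and into a trap for graphs. The length is unchanged and the width does not increase. The number of values grows polynomially, there is one new decoy for each original row and column, and efficiency is preserved.*

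**Proof:** (Construction) View a matrix as a bipartite graph on its rows and columns, which we call the *core* vertices. Number the column colours from 1, and give all rows the next colour. Let $\Delta\ge1$ be the common number of zeros in the decoys and hidden sets.

Given such a matrix $Y$, we obtain $Y^*$ by attaching a *star* of $(\gamma+1)\Delta$ new leaves to each core vertex of colour $\gamma$. The leaves of a row are columns, and vice versa. We then forget the colours.

For each core vertex $v$, let $C_v$ have a complete bipartite core and the same stars, except that $\Delta$ edges of the star at $v$ are deleted. The affected leaves remain as isolated vertices. All these graphs have the same vertices and the same number of edges.

The new decoys are the $C_v$, together with $Y^*$ for each old decoy $Y$. The new hidden sets are $Y^*$ for each old hidden set $Y$.

(Fitting $C_v$) In a fitting of $P$ into $C_v$, every vertex of degree at least two goes to the core. So does at least one end of each isolated edge of $P$. Choose one end of each isolated edge. Only the number of chosen ends that are rows matters, so we can try all possibilities. Call the chosen ends and the vertices of degree at least two *centres*. Every other non-isolated vertex has a single neighbour, which is a centre.

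Suppose we have placed the centres in the core. Each remaining non-isolated vertex must go either to the star at the image of its centre, or to an unused core vertex on its own side. Any such core vertex will do, as the core is complete. The *overflow* of a centre is the number of its non-centre neighbours that its star cannot hold.

The placement therefore extends to a fitting iff two conditions hold. The total overflow of the row centres must be at most the number of unused core columns, and the same must hold with rows and columns exchanged. Isolated vertices fill the remaining places. Minimizing each total overflow is an assignment problem, so the test takes polynomial time.

(The remaining case) Suppose $P$ fits no $C_v$, but $\sigma(P)\subseteq Y^*$ for an old decoy or hidden set $Y$. If $\sigma(P)$ omitted at least $\Delta$ edges of the star at some $v$, then $P$ would fit $C_v$. So, at a core vertex of colour $\gamma$, the number of star edges in $\sigma(P)$ lies in the interval
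$$(\gamma\Delta,\,(\gamma+1)\Delta].$$
This number is at least two. The vertices of degree at least two in $\sigma(P)$ are therefore exactly the core vertices. Each one's colour is determined by its number of neighbours of degree one.

This gives a test for any $P$ that fits no $C_v$. Take its vertices of degree at least two, and colour them using these intervals. Check that $P$ has no isolated edge, and that we obtain exactly the required number of rows and columns of each colour. If the check fails, $P$ fits no $Y^*$.

Otherwise, let $P^\circ$ be the coloured matrix on these vertices. We have shown that $P$ fits $Y^*$ only if $P^\circ$ fits $Y$. The converse holds because each star has room for the vertices of degree one attached to its centre. We can thus use the old trap on $P^\circ$ to decide whether $P$ is masked and to compute $W(P)$.

Finally, a new hidden set $Y^*$ has no isolated vertex, so it is not symmetric to any $C_v$. Since $(Y^*)^\circ=Y$, it is not symmetric to any other decoy either.

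(Graphs) Make the core of $C_v$ a clique, and let $\Delta$ be the number of non-adjacent pairs of core vertices in $Y$. The same proof applies with a single overflow condition. The colours identify the rows and columns of $P^\circ$. We also check that each edge of $P^\circ$ joins a row to a column. □

## 6 Breaking symmetry is intractable for every method

We can now state our main results. In the first, both the problem and its symmetry are easy to deal with separately.

**Proposition 6.** *There is a class of list models $S$, with interchangeable variables and translation symmetry on the values generating a group $\Sigma$, such that:*

*(a) deciding whether a partial assignment extends to a solution is polynomial;*

*(b) computing the lex-leader of an assignment is polynomial, as is finding one solution of $S$ that is a lex-leader;*

*(c) for every total ordering $\preceq$ on assignments, it is NP-complete to decide whether*
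$$S\cup\{\langle X_1,\ldots,X_m\rangle\preceq\sigma(\langle X_1,\ldots,X_m\rangle)\mid\sigma\in\Sigma\}$$
*has more than one solution;*

*(d) unless P = NP, no method with polynomial redundancy runs in time polynomial in the size of $S$ and the number of solutions printed.*

**Proof:** We take the list models of the families $\mathcal F_\varphi$ for the traps of Proposition 3. Part (a) is Proposition 1.

(b) Order the values by block, and then by vector. The lex-leader of an assignment is sorted. Among sorted assignments, the lexicographically least has the lexicographically greatest vector of value counts. We obtain it by translating each block to make its counts greatest, and then sorting the blocks into decreasing order. By (a), we can also find the least solution of $S$ greedily. This solution is a lex-leader.

(c) Whatever the ordering, the constraints leave exactly one solution in each class. There is one decoy, so there is a second class iff $\varphi$ is satisfiable. A model of $\varphi$ is a certificate, and the problem is constructed from $\varphi$ in polynomial time.

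(d) We run the method against a clock, as in [17]. If $\varphi$ is unsatisfiable, there is one class. The method then halts within a fixed polynomial bound, having printed only masked solutions. If $\varphi$ is satisfiable, the method either exceeds this bound or prints an unmasked solution. We can test for masking in polynomial time, so this decides SAT. □

The ordering in (c) may depend on the problem, and need not be computable. For matrices and graphs, we state the result on the quasi-polynomial scale, which is also that of the best known canonical forms.

**Proposition 7.** *There is a class of problems over 0/1 matrices with $N$ cells, each with row and column symmetry and a prescribed number of ones, such that:*

*(a) deciding whether some solution has ones in a given set of cells is polynomial in $N$;*

*(b) satisfiability of $\varphi$ reduces in time $2^{O(\log^2|\varphi|)}$ to deciding whether some solution is not symmetric to any member of a given list of solutions;*

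*(c) unless all of NP can be decided in quasi-polynomial time, no method with quasi-polynomial redundancy runs in time quasi-polynomial in $N$ and the number of solutions printed.*

*The same holds for graphs up to isomorphism, with edges in place of ones.*

**Proof:** Propositions 4 and 5 give efficient traps with $N=2^{O(\log^2\ell)}$. Parts (a) and (b) follow from Proposition 1, with the decoys as the given list.

For (c), suppose $\varphi$ is unsatisfiable. Then there are polynomially many classes in $N$, so the method halts within a bound quasi-polynomial in $N$, and hence in $|\varphi|$. We use this bound as the clock in the proof of Proposition 6(d). □

In the list models of these problems, (a) again means that every partial assignment can be tested for extension. Our last result needs no complexity assumption, and has no quasi-polynomial loss.

**Proposition 8.** *There is a constant $\delta>0$ such that the following holds for translation symmetry, for row and column symmetry, and for graphs. Consider any method that accesses a problem only through its extension test, and is correct with probability at least $2/3$. For infinitely many $N$, it needs at least $2^{N^\delta}$ tests on some problem with $N^{O(1)}$ symmetry classes. For translation symmetry, at most two classes suffice.*

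**Proof:** We use Proposition 3, or the smaller family of Proposition 4 followed by Proposition 5. In each case $N=\ell^{O(1)}$, there are $N^{O(1)}$ decoys, and the width is at most $2\lambda=O(\log\ell)$. A correct method prints an unmasked solution on $\mathcal F_{\{w\}}$, but not on $\mathcal F_\emptyset$. By Proposition 2, it needs $2^\ell/(6\lambda)$ tests. □

This bound allows unlimited computation between tests, including free isomorphism and dominance checks. It therefore applies to any graph generator that accesses the problem only by asking whether the edges chosen so far can be completed to a solution.

## 7 Conclusions

We have shown that listing solutions up to symmetry can be intractable even when partial assignments can be tested for extension in polynomial time. For translation symmetry, lex-leaders are easy to compute and yet detecting a second class is NP-complete. For matrices and graphs, with extension tests on ones or edges, we obtained hardness under quasi-polynomial reductions. In all three cases, methods that rely only on these tests need exponentially many of them. Neither changing the ordering nor breaking symmetry dynamically avoids these bounds.

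Two questions remain. First, can the reduction for matrices be made polynomial? Second, does hardness persist for classes that remain tractable under arbitrary domain reductions, as in [9]? Our construction does not show this. In Proposition 6, deleting the values $(i,0)$ from every domain eliminates the decoy class but none of the hidden classes, so the remaining problem is NP-hard. Similarly, we make no claim about extending matrices in which some entries are fixed to zero.

## Appendix: The subspaces

Property (∗) resembles that of a subspace design [18]. As we can afford time polynomial in $|V|$, a greedy construction by conditional expectations suffices.

**Proposition 9.** *Subspaces $B_{i,z}$ of codimension $b$ satisfying (∗) can be constructed deterministically in time $2^{O(b)}$.*

**Proof:** (Candidates) Identify $V$ with the field of order $2^c$, and fix a surjective linear map $\rho:V\to\mathbb F_2^b$. For $a\in V^4$, define the $\mathbb F_2$-linear map
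$$g_a(x)=\rho(a_0x+a_1x^2+a_2x^4+a_3x^8).$$
If $x_1,\ldots,x_4$ are linearly independent over $\mathbb F_2$, the Moore matrix with rows $(x_k,x_k^2,x_k^4,x_k^8)$ is invertible [19]. For uniformly random $a$, the four values $g_a(x_k)$ are therefore independent and uniform. A fixed 4-dimensional subspace thus lies in $\ker g_a$ with probability $2^{-4b}=q^{-2}$.

(Selection) We choose $q^2$ kernels in turn. For each 4-dimensional subspace $T$, let $\nu(T)$ count the kernels chosen so far that contain $T$. Let
$$\Phi=\sum_T2^{\nu(T)}.$$
Initially $\Phi\le2^{4c}$. Choosing a random kernel multiplies $\Phi$ by $1+q^{-2}$ in expectation. We try every $a$, and take one that does at least as well.

After $q^2$ steps, $\Phi\le e\,2^{4c}$. Hence $\nu(T)\le4c+1=\lambda$ for every $T$. Each kernel has codimension at most $b$, and we replace it by a subspace of codimension exactly $b$. This cannot increase any $\nu(T)$.

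(Complexity) There are $q^2$ steps, $2^{4c}$ candidates and at most $2^{4c}$ subspaces $T$. As $c=O(b)$, the total time is $2^{O(b)}$. □
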